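# The Geometry of Grokking Beyond the Manifold: Norm Minimization through Kinks and Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a network has memorized its data, small weight decay is thought to move it along the zero-loss set in the direction of steepest norm decrease. Musat (2025) supported this with a gradient orthogonality theorem, and Boursier et al. (2025) proved it for gradient flow. Both require a smooth loss and a nondegenerate manifold of minimizers, which excludes ReLU networks. We prove a norm-minimization law for every nonnegative, locally Lipschitz, subanalytic loss, however singular its zero-loss set. The law holds on every window of the time axis, and velocities converge as well as positions. At singular points the admissible directions depend on the loss and not only on its zero set, and we show that this is unavoidable. We then treat minibatch descent with a fixed learning rate, for the squared loss with almost every choice of labels and for the cross-entropy loss on homogeneous networks.

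## 1 Introduction

A network can fit its training set long before it generalizes, a phenomenon called *grokking* (Power et al., 2022). One explanation is geometric. The loss holds the parameters near the set $\mathcal Z$ of interpolating solutions, while weight decay slowly lowers their norm within that set.

The main theorem of Musat (2025) addresses the first half of this picture. Near a nonsingular part of $\mathcal Z$, for a smooth network, the cosine between the loss gradient and any tangent direction is $O(\operatorname{dist}_{\mathcal Z})$. The theorem does not identify a limiting trajectory, and it does not cover the ReLU networks on which it is tested.

Kinks and singular points form null sets, but they cannot be ignored. Weight decay can drive an open set of initializations onto a kink, and a single singular point can stop norm minimization permanently. This paper describes the dynamics on the whole of $\mathcal Z$.

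## 2 Our Contributions

We address three questions.

- **Q1.** Does norm minimization survive kinks and singularities?
- **Q2.** Does it survive minibatches and a learning rate that does not vanish?
- **Q3.** What replaces it for cross-entropy, which has no zero-loss set?

Section 4 answers **Q1** for every dataset that can be interpolated. Our main result, Theorem 4.9, needs no smoothness, rank condition or over-parametrization.

Section 5 answers **Q2** for nonsmooth networks and almost all labels. The admissible learning rates do not depend on the weight decay.

Section 6 answers **Q3**, a limitation listed by Musat (2025), for homogeneous networks started at a suitably scaled separating solution.

**Earlier Work.** The strongest general result we know is that of Boursier et al. (2025), which builds on Katzenberger (1991) and Li et al. (2022). For a definable $C^3$ loss with a Morse–Bott manifold of local minimizers, they prove convergence to the Riemannian gradient flow of the squared norm on compact intervals of slow time. They also show that the end points of training approach KKT points. Kim (2027) starts from this slow flow and derives identities for the network function, some of which hold for ReLU. Lyu et al. (2024) show that homogeneous networks with large initialization and small weight decay come close to KKT points.

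Our geometric tools are classical. Theorem 4.4 adapts the strict Thom condition (Kurdyka and Parusiński, 1994; Loi, 1998), and its usual proof, to the set-valued gradients of Bolte and Pauwels (2021). Schechtman (2024) uses related stratifications to study limits of gradients. Theorem 5.2 is a nonsmooth Sard theorem in the manner of Bolte et al. (2007). Deducing convergence of velocities from convergence of energy is a standard device (Sandier and Serfaty, 2004). The new results are the dynamical ones, Theorems 4.9, 5.3 and 6.1.

## 3 Intuitions from Toy Models

Both examples use the squared loss, weight decay $\frac\lambda2\|w\|^2$, and the slow time $s=\lambda t$.

### 3.1 Sliding Along a Kink

Fit the output $w_1+w_2-\mathrm{ReLU}(w_3)$ to the target $2$. Then $\mathcal Z$ consists of two half-planes. Projected weight decay gives $\dot w_3=-w_3-\frac23$ where $w_3>0$, and $\dot w_3=-w_3$ where $w_3<0$.

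Every curve starting with $w_3>0$ therefore reaches the kink in finite time and stays there. The rest of its approach to $(1,1,0)$ takes place at points where the network is not differentiable.

### 3.2 Pinned at a Singular Point

Put $a=w_1-1$ and $b=2-w_2$, and fit $F=b(a^2+b^4)$ to the target $0$. Now $\mathcal Z$ is the straight line $w_2=2$, whose point of least norm is $(0,2)$. Its only singular point is $(1,2)$. The flow is
$$\dot a=-1-a-F\,\partial_aF/\lambda,\qquad \dot b=2-b-F\,\partial_bF/\lambda .$$
For $\lambda\le5^{-5}$ the region $\{0\le b\le\lambda^{1/9},\ a+b\ge0\}$ is forward invariant:

- on $b=0$ we have $\dot b=2$;
- on $b=\lambda^{1/9}$ we have $\dot b\le2-5b^9/\lambda=-3$;
- on $a=-b$ we have $\dot a+\dot b=1+Fb^2(1-5b^2)/\lambda\ge1$.

So a trajectory starting on $\mathcal Z$ with $w_1\ge1$ satisfies $w_1\ge1-\lambda^{1/9}$ forever.

**Interpretation.** Training never gets past $(1,2)$, although the norm keeps decreasing along the line. The orthogonality bound of Musat (2025) also fails there. At $a=b^2$ we have $(\partial_aF,\partial_bF)=(2b^3,6b^4)$, which becomes *parallel* to $\mathcal Z$. A general theory must therefore take its tangent directions from the loss.

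## 4 Post-Memorization Dynamics

### 4.1 Architecture

**Definition 4.1 (Tame Pair).** Let $h:\mathbb R^d\to\mathbb R$ be locally Lipschitz. Let $D:\mathbb R^d\rightrightarrows\mathbb R^d$ be locally bounded, with closed graph and nonempty convex values. The pair $(h,D)$ is *tame* if both graphs are subanalytic and every absolutely continuous curve $\gamma$ satisfies, for almost every $t$,
$$(h\circ\gamma)'(t)=\langle g,\gamma'(t)\rangle\quad\text{for all }g\in D(\gamma(t)).\tag{1}$$

This covers finite networks built from analytic operations and locally Lipschitz semialgebraic ones, such as softmax, GELU, ReLU and max-pooling. For $D$ one may take the Clarke subdifferential (Davis et al., 2020), or a field containing the output of backpropagation (Bolte and Pauwels, 2021).

Collect the $N$ real outputs on the training set in $\mathcal F=(F_1,\dots,F_N)$, and let $r=\mathcal F-y$. If every $(F_j,D_j)$ is tame, then so is the squared loss
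$$\mathcal L=\tfrac12\|r\|^2,\qquad D=\textstyle\sum_jr_jD_j.\tag{2}$$
This section applies to other losses as well.

### 4.2 Theoretical Setup

**Assumption 4.2 (Tame Loss).** The pair $(\mathcal L,D)$ is tame and $\mathcal L\ge0$. We write $\mathcal Z=\{\mathcal L=0\}$ and $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|\theta\|^2$.

**Assumption 4.3 (Memorization and Vanishing Weight Decay).** We consider training runs $\theta_n$ with positive weight decays $\lambda_n\to0$ and with $\theta_n(0)\to\phi_0\in\mathcal Z$. No relation between the two rates is required.

In this section the runs are arbitrary absolutely continuous solutions of
$$\theta_n'(t)\in-D(\theta_n(t))-\lambda_n\theta_n(t),\qquad t\ge0,\tag{3}$$
and $z_n(s)=\theta_n(s/\lambda_n)$. A dot denotes $d/ds$.

### 4.3 Loss Gradient Orthogonality

**Theorem 4.4 (Stratified Gradient Orthogonality).** For every open ball $B$, the set $\mathcal Z\cap B$ is a disjoint union of finitely many embedded $C^1$ manifolds, called strata, with the following property. For each stratum $M$ and compact $Q\subset M$ there is $C$ such that
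$$|\langle v,g\rangle|\le C\,\|\theta-\phi\|\,\|v\|\,\|g\|\tag{4}$$
for all $\phi\in Q$, all $v$ tangent to $M$ at $\phi$, all $\theta\in\mathbb R^d$ and all $g\in D(\theta)$.

*Proof sketch.* A failure on an open part of a stratum produces a family of arcs with Puiseux expansions. Differentiating the loss along and across these arcs gives a contradiction. See Appendix B. ∎

For the squared loss, all smooth nonsingular points can be placed in one stratum. Taking $\phi=\operatorname{proj}_{\mathcal Z}(\theta)$ then recovers the bound of Musat (2025) for tame networks.

### 4.4 Norm-Minimizing Curves

**Definition 4.5 (Reaction Cone).** For $\phi\in\mathcal Z$, let $\Lambda(\phi)$ be the set of limits of $g_i/\varepsilon_i$, where $\theta_i\to\phi$, $g_i\in D(\theta_i)$ and $\varepsilon_i\to0^+$. The space of *free directions* is $T_\phi=\Lambda(\phi)^\perp$, and $\Pi_\phi$ is the orthogonal projector onto it.

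**Definition 4.6 (Norm-Minimizing Curve).** A locally absolutely continuous curve $z$ in $\mathcal Z$ is *norm-minimizing* if
$$\dot z\in-z-\Lambda(z)\quad\text{almost everywhere.}\tag{5}$$
A *rest point* is a $\phi\in\mathcal Z$ with $-\phi\in\Lambda(\phi)$.

Neither definition depends on a choice of strata.

**Proposition 4.7 (No Work).** Every absolutely continuous curve $z$ in $\mathcal Z$ satisfies $\dot z\in T_z$ almost everywhere. Consequently, a norm-minimizing curve satisfies
$$\dot z=-\Pi_z z\quad\text{almost everywhere.}\tag{6}$$

*Proof.* For each stratum $M$, the set $\{s:z(s)\in M\}$ has countably many isolated points. At its other points, $\dot z(s)$ is tangent to $M$ whenever it exists. Dividing (4) by $\varepsilon_i$ and passing to the limit shows that vectors tangent to $M$ at $\phi$ lie in $T_\phi$. Applying $\Pi_z$ to (5) gives (6). ∎

Equation (6) selects the free direction in which the norm decreases fastest. Inclusion (5) also restricts where the curve may stop or slide.

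### 4.5 Convergence of the Trajectories

**Definition 4.8 (Window Limit).** A *window limit* of $(z_n)$ is a locally uniform limit on $[0,\infty)$ of $z_n(s_n+\cdot)$ along a subsequence, for some times $s_n\ge0$. We call $(z_n)$ *precompact* if it is uniformly bounded for large $n$, and every subsequence has a window limit for every choice of $s_n$.

**Theorem 4.9 (Norm Minimization).** Under Assumptions 4.2 and 4.3, solutions of (3) have the following properties.

1. The sequence $(z_n)$ is precompact, and every window limit $z$ is norm-minimizing.
2. Along the subsequence defining $z$, we have $\dot z_n(s_n+\cdot)\to\dot z$ in $L^2([a,b])$ for all $0<a<b$.
3. For every $\varepsilon>0$ there is $J$ such that, for all large $n$, the times $s\ge0$ at which $z_n(s)$ is at distance at least $\varepsilon$ from the rest points are covered by $J$ unit intervals.

*Proof sketch.* A Łojasiewicz inequality shows that the loss becomes $o(\lambda_n)$ almost at once. Energy dissipation then bounds the force $D(z_n)/\lambda_n$ in $L^2$. The constants in (4) may blow up near the edges of the strata. However, a cosine is at most one, so dominated convergence still removes the tangential force. The limit then dissipates exactly the limiting energy, which forces the velocities to converge strongly. See Appendix C. ∎

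Part 1 implies that, for every $S>0$,
$$\sup_{s_0\ge0}\ \inf_{z\text{ norm-minimizing}}\ \sup_{0\le s\le S}\|z_n(s_0+s)-z(s)\|\longrightarrow0 .$$
By part 2, the cosine between the update and the norm-minimizing direction $-\Pi_zz$ tends to $1$ in measure wherever that direction is nonzero. Musat (2025) observes such an alignment experimentally on ReLU networks. By part 3, the total training time spent away from the rest points is $O(1/\lambda_n)$.

**Remark 4.10.** For a smooth Morse–Bott loss with $D=\{\nabla\mathcal L\}$, the cone $\Lambda(\phi)$ is the normal space. Then (6) is the Riemannian flow of Boursier et al. (2025). In general the limit need not be unique, as even (3) can have several solutions.

**Remark 4.11.** Suppose instead that all runs start at a point from which every unregularized solution converges to a point of $\mathcal Z$. A subsequence of the runs converges locally uniformly to such a solution. Along it, Assumption 4.3 holds after shifting time by some $t_n\to\infty$ with $\lambda_nt_n\to0$. The theorem thus also covers runs that begin before memorization.

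## 5 Fixed Learning Rates

### 5.1 Setup

Consider the squared loss (2). In each epoch, partition $\{1,\dots,N\}$ into batches and order them in any way. For each batch $I$, update
$$\theta\leftarrow\theta-\eta\Big(\sum_{j\in I}r_j(\theta)g_j+\frac{|I|}N\lambda\theta\Big),\qquad g_j\in D_j(\theta).\tag{7}$$
This includes full-batch descent and random reshuffling. Let $z_n(k\eta\lambda_n)$ be the iterate of run $n$ after $k$ epochs, and interpolate linearly.

We use the explicit cone
$$\Lambda^{\mathcal F}(\phi)=\Big\{\sum_j\mu_jg_j:\ \mu\in\mathbb R^N,\ g_j\in D_j(\phi)\Big\}$$
and the projector $\Pi^{\mathcal F}_\phi$ onto its orthogonal complement. The no-work property holds for this cone by (1), since each $F_j$ is constant on $\mathcal Z$.

### 5.2 Regularity of the Zero-Loss Set

**Definition 5.1 (Singular Point).** A point $\theta$ is *singular* if some vectors $g_1\in D_1(\theta),\dots,g_N\in D_N(\theta)$ are linearly dependent.

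Kinks need not be singular. Those of Section 3.1 are not.

**Theorem 5.2 (Regularity).** For almost every $y\in\mathbb R^N$, the set $\mathcal Z$ contains no singular point.

*Proof sketch.* Otherwise $\mathcal F$ has a differentiable right inverse with singular values in parameter space, which contradicts (1). See Appendix D. ∎

### 5.3 Norm Minimization with Finite Steps

**Theorem 5.3 (Fixed Learning Rate).** Suppose $\mathcal Z$ has no singular point of norm at most $\|\phi_0\|$. There are $\eta_0>0$ and a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, that depend only on the network, the data and $\phi_0$ and have the following property. Fix $0<\eta\le\eta_0$, and take runs of (7) satisfying Assumption 4.3. Then $(z_n)$ is precompact, and every window limit is a Lipschitz curve in $\mathcal Z$ with
$$\dot z=-\Pi^{\mathcal F}_zz,\qquad\operatorname{dist}\big(-\dot z-z,\ \Lambda^{\mathcal F}(z)\big)\le\omega(\eta)\tag{8}$$
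almost everywhere. Part 3 of Theorem 4.9 holds, with the constant solutions of (8) as rest points.

*Proof sketch.* A step across a kink may increase the loss, however small $\eta$ is. We prove a descent inequality for blocks of epochs, with a block length that works at every spatial scale. Applied at the scale of the residual, it gives $\|r\|=O(\lambda_n)$. See Appendix E. ∎

The first equation in (8) is exact at fixed $\eta$. The error $\omega(\eta)$ only affects when the curve may stay on a kink.

## 6 Cross-Entropy Loss

For a sample $i$ and a wrong class $c$, put $j=(i,c)$. Let $q_j$ be the correct logit minus logit $c$, so that $\mathcal L=\sum_i\log(1+\sum_ce^{-q_{ic}})$. Let $N$ now count the indices $j$. We run (7) with $r_j$ replaced by $\partial\mathcal L/\partial q_j$.

Assume that the pairs $(q_j,D_j)$ are tame and homogeneous of degree $H\ge1$. This means $q_j(t\theta)=t^Hq_j(\theta)$ and $D_j(t\theta)=t^{H-1}D_j(\theta)$ for $t>0$. Bias-free ReLU networks qualify. Define
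$$\mathcal Z^{\rm ce}=\{\min_jq_j\ge1\},\qquad\Lambda^{\rm ce}(\phi)=\Big\{-\!\!\sum_{j:\,q_j(\phi)=1}\!\!\mu_jg_j:\ \mu_j\ge0,\ g_j\in D_j(\phi)\Big\}.$$
The rest points of this pair are the KKT points, relative to the fields $D_j$, of the max-margin problem $\min\{\|\phi\|^2:\phi\in\mathcal Z^{\rm ce}\}$.

Let $\alpha_n$ be the largest solution of $\alpha^{H-2}e^{-\alpha^H}=\lambda_n$, so that $\alpha_n^H\sim\log(1/\lambda_n)$. Define $z_n$ as in Section 5.1, with the iterates divided by $\alpha_n$.

**Theorem 6.1 (Norm Minimization on the Unit-Margin Set).** Fix any $\eta>0$ and $\phi_0\in\mathcal Z^{\rm ce}$. Let $\lambda_n\to0$ and $\theta_n(0)=\alpha_n\phi_0$. Then parts 1 and 3 of Theorem 4.9, and equation (6), hold for $(\mathcal Z^{\rm ce},\Lambda^{\rm ce})$.

*Proof sketch.* The rescaled softmax weights act as Lagrange multipliers. Homogeneity and the block descent inequality keep them bounded, with no genericity condition on the data. See Appendix F. ∎

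## 7 Conclusion

Norm minimization after memorization does not require a manifold. It holds through kinks and singularities, provided the free directions are defined by the forces that the loss can exert.

**Limitations.** We assume subanalyticity. Standard architectures have this property, but the earlier smooth results do not require it. We give no rate of convergence in $\lambda$ and no bound on test error. For the squared loss with singular zero-loss sets we treat only continuous time. Theorem 6.1 requires an initialization of logarithmically large norm.

## A Tools from Subanalytic Geometry

*Definable* means globally subanalytic. The restriction of a tame pair to a ball is definable. We use three published results.

**(P1)** (van den Dries and Miller, 1996.) Definable sets are closed under first-order definitions. A definable family of nonempty sets has a definable selection. Every definable set is a finite disjoint union of cells $\psi(U)$, where $U\subset\mathbb R^e$ is open, connected and definable, and $\psi$ is a definable $C^1$ embedding. The cells can be chosen so that a given definable map is $C^1$ on each. In particular, definable maps are Borel, and a definable set with empty interior has lower dimension and measure zero.

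**(P2)** (Pawłucki, 1984.) Let $h$ be a bounded definable map on $V\times(0,1)$, where $V\subset\mathbb R^e$ is an open box and $e\ge0$. There are a smaller open box $V'$, an integer $q\ge1$ and $\sigma_0>0$ such that $h(u,\sigma^q)$ extends analytically from $V'\times(0,\sigma_0)$ to $V'\times(-\sigma_0,\sigma_0)$.

**(P3)** (Kurdyka, 1992; Kurdyka and Parusiński, 2006.) There is a constant $K_d\ge1$, depending only on $d$, with the following property. Every bounded definable subset of $\mathbb R^d$ is a finite union of pieces, such that any two points $x,x'$ of a piece are joined within it by an arc of length at most $K_d\|x-x'\|$.

## B Proof of Theorem 4.4 (Stratified Gradient Orthogonality)

We show by induction on dimension that every definable subset of $\mathcal Z\cap B$ is a finite disjoint union of manifolds satisfying (4). By (P1), it suffices to treat a cell $\psi(U)$ of dimension $e$. The case $e=0$ is trivial.

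For $u\in U$, call $t\in(0,1)$ *good* if
$$t\,\|\psi'(u)^\top g\|\le\|w\|\,\|g\|\quad\text{whenever }\|w\|<t\text{ and }g\in D(\psi(u)+w).$$
Any positive number below a good one is good. Let $\tau(u)$ be the supremum of the good numbers, or $0$ if there are none. This function is definable. Let $U^\circ$ be the interior of the set where $\tau$ is continuous and positive.

On a compact subset of $U^\circ$, both $\tau$ and the least singular value of $\psi'$ have positive lower bounds. This gives (4) on $\psi(U^\circ)$ when $\|\theta-\phi\|$ is below a fixed threshold. Above the threshold, (4) follows from Cauchy–Schwarz. It remains to prove $\dim(U\setminus U^\circ)<e$.

Otherwise, by (P1), $\tau$ vanishes on an open box $V$. Choose definable maps $w(u,t)$ and $g(u,t)\in D(\psi(u)+w(u,t))$ on $V\times(0,1)$ with
$$\|w\|<t,\qquad t\,\|\psi'(u)^\top g\|>\|w\|\,\|g\|.\tag{9}$$
Put $\ell=\mathcal L(\psi(u)+w)$. By (P2), after shrinking $V$ and setting $t=\sigma^q$, the maps $w,g,\ell$ are analytic in $(u,\sigma)$ near $\sigma=0$.

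Both $w$ and $\ell$ vanish at $\sigma=0$. Hence each of their components is identically zero or has the form $\sigma^aA(u,\sigma)$, with $a\ge1$, $A$ analytic and $A(\cdot,0)\not\equiv0$. Fix $u$ at which all these leading coefficients are nonzero. For small $\sigma>0$,
$$\|\partial_uw\|+\sigma\|\partial_\sigma w\|\le C\|w\|,\qquad\|\nabla_u\ell\|\le C\sigma|\partial_\sigma\ell|.$$
Apply (1) along coordinate lines in $(u,\sigma)$. By continuity, it gives everywhere on $\sigma>0$
$$\partial_\sigma\ell=\langle g,\partial_\sigma w\rangle,\qquad\nabla_u\ell=(\psi'+\partial_uw)^\top g.$$
Therefore
$$\|\psi'^\top g\|\le\|\nabla_u\ell\|+\|\partial_uw\|\,\|g\|\le C'\|w\|\,\|g\|.$$
This contradicts (9) once $tC'\le1$. ∎

We also justify the comment after the theorem. Let $M_0$ be the set of points of $\mathcal Z\cap B$ near which $\mathcal F$ is $C^2$, $D_j=\{\nabla F_j\}$, and the Jacobian $\mathcal F'$ has rank $N$. It is a definable manifold. For $v\in\ker\mathcal F'(\phi)$,
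$$\langle v,\nabla\mathcal L(\theta)\rangle=\langle(\mathcal F'(\theta)-\mathcal F'(\phi))v,\ r(\theta)\rangle,$$
and locally $\|r\|\le C\|\nabla\mathcal L\|$. So $M_0$ satisfies (4), and the induction applies to the remainder.

## C Proof of Theorem 4.9 (Norm Minimization)

We first prove three lemmas.

**Lemma C.1 (Łojasiewicz Inequality).** Let $B$ be a closed ball meeting $\mathcal Z$. There are $c,\ell_0>0$ and $\beta\in(0,1)$ such that $\|g\|\ge c\,\mathcal L(\theta)^\beta$ whenever $\theta\in B$, $\mathcal L(\theta)\le\ell_0$ and $g\in D(\theta)$.

*Proof.* We may assume $\mathcal L\not\equiv0$ on $B$. Then it takes every small positive value $\ell$ there. Choose definably a pair $(\theta(\ell),g(\ell))$ minimizing $\|g\|$ over the compact set $\{\theta\in B,\ \mathcal L(\theta)=\ell,\ g\in D(\theta)\}$. By (P2), both maps are smooth for small $\ell$, and $\|\theta'(\ell)\|\le C\ell^{1/q-1}$ for some $q\ge2$. By (1), $\langle g(\ell),\theta'(\ell)\rangle=1$. Take $\beta=1-1/q$. ∎

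The next two lemmas apply to any pair $(\mathcal Z,\Lambda)$ that is definable over balls and has the no-work property. Call an absolutely continuous curve in $\mathcal Z$ *sliding* if it satisfies (6). Along such a curve,
$$\tfrac{d}{ds}\tfrac12\|z\|^2=-\|\dot z\|^2.$$
If its norm is the same at both ends of a nondegenerate interval, it is therefore constant there, with value in $\mathcal K=\{\phi\in\mathcal Z:\Pi_\phi\phi=0\}$.

By the no-work property, the norm is constant along $C^1$ paths in $\mathcal K$. By (P1), it takes finitely many values on the part of $\mathcal K$ in any ball. Call $\rho>0$ *regular* if it is not the norm of a point of $\mathcal K$.

**Lemma C.2 (Barrier).** Let $\rho$ be regular and $c>0$. Suppose that curves $z_n$ on $[a_n,b_n]$ satisfy
$$\|z_n(a_n)\|\le\rho-c,\qquad\|z_n\|\le\rho,\qquad\|z_n(b_n)\|=\rho .$$
Put $a_n'=\max(a_n,b_n-1)$, and suppose $b_n-a_n'\to S$. Then the curves $z_n(\min(a_n'+s,b_n))$ cannot converge uniformly on $[0,1]$ to a continuous curve that is sliding on $[0,S]$.

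*Proof.* On $[0,S]$, such a limit has nonincreasing norm, at most $\rho$ and equal to $\rho$ at $S$. Its norm is thus $\rho$ throughout. In particular $\|z_n(a_n')\|\to\rho$, so eventually $a_n'\ne a_n$, and $S=1$. The limit is then a point of $\mathcal K$ of norm $\rho$, a contradiction. ∎

**Lemma C.3 (Time Away from Rest).** Let $(z_n)$ be precompact with sliding window limits. Let $R$ contain $z(0)$ for every window limit $z$ that is constant on $[0,1]$. Then part 3 of Theorem 4.9 holds with $R$ as the set of rest points.

*Proof.* Call $s$ *bad* if $\operatorname{dist}(z_n(s),R)\ge\varepsilon$. There is $c>0$ such that, for large $n$, every bad $s$ satisfies
$$\|z_n(s+1)\|\le\|z_n(s)\|-2c.$$
Otherwise a window limit taken at bad times would be constant on $[0,1]$ with value outside $R$.

Choose finitely many regular radii meeting every interval of length $c$ in $[0,\rho_*]$, where $\rho_*$ bounds the curves. By Lemma C.2 and precompactness, for large $n$ each chosen radius $\rho$ has the following property: once $\|z_n\|\le\rho-c$, we have $\|z_n\|<\rho$ forever.

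Assign to each bad $s$ a chosen radius $\rho\in[\|z_n(s)\|-c,\|z_n(s)\|]$. Then $\|z_n\|<\rho$ from time $s+1$ on. So bad times assigned the same radius are less than one apart. ∎

*Proof of Theorem 4.9.*

**Step 1: the initial layer.** Let $B$ be the closed ball about $0$ of radius $\rho=\|\phi_0\|+1$. Take the constants of Lemma C.1, fix $\kappa>0$ with $\beta(1+\kappa)<1$, and put $\varepsilon_n=\lambda_n^{1+\kappa}$.

Write $\theta_n'=-g-\lambda_n\theta_n$. For large $n$, whenever $\theta_n\in B$ and $\varepsilon_n\le\mathcal L\le\ell_0$, we have $\|g\|\ge c\varepsilon_n^\beta\ge2\lambda_n\rho$. By (1), at almost all such times,
$$\|\theta_n'\|\le2\|g\|,\qquad\mathcal L'\le-\tfrac12\|g\|^2,\qquad(\mathcal L^{1-\beta})'\le-\tfrac{(1-\beta)c}2\|g\|.\tag{10}$$
Let $t_n$ be the first time at which $\mathcal L\le\varepsilon_n$ or $\|\theta_n\|=\rho$. Since $\mathcal L(\theta_n(0))\to0$, (10) gives $\int_0^{t_n}\|g\|\,dt\to0$. Hence both $\lambda_nt_n$ and the distance travelled before $t_n$ tend to zero. In particular $\theta_n(t_n)\to\phi_0$ and $\mathcal L(\theta_n(t_n))\le\varepsilon_n$.

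The energy $E_n=\mathcal L(z_n)/\lambda_n+\frac12\|z_n\|^2$ satisfies
$$\dot E_n=-\|\dot z_n\|^2\tag{11}$$
by (1), and $E_n(\lambda_nt_n)\to\frac12\|\phi_0\|^2$. So the run stays in $B$ forever. By (10), the loss never exceeds $\varepsilon_n$ again. Thus
$$\mathcal L(z_n(s))/\lambda_n\le\lambda_n^\kappa\quad\text{for all }s\ge\lambda_nt_n.\tag{12}$$

**Step 2: compactness.** By (11), $\dot z_n$ is bounded in $L^2([\lambda_nt_n,\infty))$. The curves are therefore uniformly $\frac12$-Hölder after an initial layer of vanishing oscillation. Arzelà–Ascoli gives precompactness. Every window limit $z$ lies in $\mathcal Z$, has norm at most $\|\phi_0\|$, and is locally absolutely continuous with $\dot z\in L^2$.

Fix such a limit and $0<a<b$, and rename the shifted subsequence $z_n$. On $[a,b]$, the forces
$$\xi_n=-\dot z_n-z_n\in D(z_n)/\lambda_n$$
converge weakly in $L^2$ to $\xi=-\dot z-z$.

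**Step 3: the tangential force vanishes.** Let $P(s)$ be the orthogonal projector onto the tangent space at $z(s)$ of its stratum. Put $\delta_n=\|P\xi_n\|/\|\xi_n\|\in[0,1]$, with $\delta_n=0$ where $\xi_n=0$. Theorem 4.4 with $Q=\{z(s)\}$ shows that $\delta_n(s)\to0$ for almost every $s$. By dominated convergence,
$$\int_a^b\|P\xi_n\|\le\|\delta_n\|_{L^2}\|\xi_n\|_{L^2}\to0 .$$
Hence $P\xi=0$. The proof of Proposition 4.7 gives $P\dot z=\dot z$. Therefore $\langle\xi,\dot z\rangle=0$, that is, $\|\dot z\|^2=-\langle z,\dot z\rangle$ almost everywhere.

**Step 4: strong convergence.** By (11), (12) and Step 3,
$$\int_a^b\|\dot z_n\|^2=E_n(a)-E_n(b)\longrightarrow\tfrac12\|z(a)\|^2-\tfrac12\|z(b)\|^2=\int_a^b\|\dot z\|^2 .$$
Weak convergence together with convergence of norms proves part 2. Along a further subsequence, $\xi_n(s)\to\xi(s)$ almost everywhere. By Definition 4.5, $\xi(s)\in\Lambda(z(s))$, which proves part 1. Lemma C.3 gives part 3. ∎

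## D Proof of Theorem 5.2 (Regularity)

Let $\Sigma$ be the definable set of singular points in a ball. It suffices to show that $\mathcal F(\Sigma)$ is null.

Otherwise it has interior. By (P1), on some open box of labels $y$ we can choose $C^1$ maps $\gamma(y)\in\Sigma$, $g_j(y)\in D_j(\gamma(y))$ and $u(y)\ne0$ with
$$\mathcal F(\gamma(y))=y,\qquad\textstyle\sum_ju_jg_j=0.$$
By (1) and continuity, $\langle g_j,\partial_i\gamma\rangle$ is $1$ if $i=j$ and $0$ otherwise. Pairing the second identity with $\partial_i\gamma$ gives $u_i=0$ for every $i$, a contradiction. ∎

## E Proof of Theorem 5.3 (Fixed Learning Rate)

**Lemma E.1 (Almost Affine Pieces).** Let $(F,D)$ be tame, $B$ a ball and $\varepsilon>0$. There are finitely many sets $A_i\subset B$ and vectors $c_i$ such that:

- each pair $x\in B$, $g\in D(x)$ has a *color* $i$ with $x\in A_i$ and $\|g-c_i\|\le\varepsilon$;
- $|F(x')-F(x)-\langle c_i,x'-x\rangle|\le\varepsilon\|x'-x\|$ for all $x,x'\in A_i$.

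*Proof.* Cover $D(B)$ by finitely many balls of radius $\varepsilon/K_d$. For each center $c$, split the definable set $\{x\in B:\operatorname{dist}(c,D(x))\le\varepsilon/K_d\}$ by (P3). Along an arc $\gamma$ in a piece, (1) gives
$$|(F\circ\gamma)'-\langle c,\gamma'\rangle|\le\varepsilon\|\gamma'\|/K_d.$$
Integrate along the arc provided by (P3). ∎

**Lemma E.2 (Block Descent at Every Scale).** Let $(F_j,D_j)_{j\le N}$ be tame, $B$ a ball and $A\ge1$. There are nonnegative numbers $\delta(p)\to0$ with the following property. Let $h>0$ and $\|u\|,\|b\|\le A$. Suppose that $x_0,\dots,x_p\in B$ satisfy
$$x_{k+1}=x_k-h\Big(\sum_ju_jg_{kj}+b+e_k\Big),$$
where $g_{kj}\in D_j(x_{kj})$, $x_{kj}\in B$, $\|x_{kj}-x_k\|\le Ah$ and $\|e_k\|\le A/p$. Then
$$\langle u,\mathcal F(x_p)-\mathcal F(x_0)\rangle+\langle b,x_p-x_0\rangle\le-\frac{\|x_p-x_0\|^2}{ph}+\delta(p)\,ph .$$

*Proof.* For each $p$, the least admissible $\delta(p)\ge0$ is finite. Suppose it does not tend to zero. Then the inequality fails with a fixed $\delta>0$ for some data with $p\to\infty$.

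Define piecewise linear functions on $[0,1]$ by
$$X_p(k/p)=\frac{x_k-x_0}{ph},\qquad Y_p(k/p)=\frac{\mathcal F(x_k)-\mathcal F(x_0)}{ph},$$
and put $G_{pj}(t)=g_{\lfloor pt\rfloor j}$. The first two are uniformly Lipschitz, and the last is bounded. Along a subsequence, $X_p\to X$ and $Y_p\to Y$ uniformly, $G_{pj}\to G_j$ weakly in $L^2$, and $u,b$ converge. Keeping the names $u,b$ for the limits, we have $X'=-\sum_ju_jG_j-b$.

We claim that $Y_j'=\langle G_j,X'\rangle$ almost everywhere. Fix $j$ and $\varepsilon$, and color step $k$ by the color of $(x_{kj},g_{kj})$ in Lemma E.1. Pass to a further subsequence along which each set $\{k/p:\text{step }k\text{ has color }i\}$ is always empty or has a Hausdorff limit. Call the limit $E_i$, with $E_i=\varnothing$ in the first case.

Since $\|x_{kj}-x_k\|/(ph)\le A/p$, Lemma E.1 gives, for $t,t'\in E_i$,
$$|Y_j(t')-Y_j(t)-\langle c_i,X(t')-X(t)\rangle|\le\varepsilon\|X(t')-X(t)\|.$$
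Only countably many points of $E_i$ are isolated. Hence $|Y_j'-\langle c_i,X'\rangle|\le\varepsilon\|X'\|$ almost everywhere on $E_i$.

If step $\lfloor pt\rfloor$ has color $i$ for infinitely many $p$, then $t\in E_i$. There are finitely many colors, so for almost every $t$,
$$\limsup_p|Y_j'(t)-\langle G_{pj}(t),X'(t)\rangle|\le2\varepsilon\|X'(t)\|.$$
Weak lower semicontinuity and the reverse Fatou lemma give $\int|Y_j'-\langle G_j,X'\rangle|\le2\varepsilon\int\|X'\|$. Since $\varepsilon$ is arbitrary, the claim follows.

Consequently,
$$\langle u,Y(1)\rangle+\langle b,X(1)\rangle=-\int_0^1\|X'\|^2\le-\|X(1)\|^2.$$
Dividing the failed inequality by $ph$ and passing to the limit shows that the left side is at least $-\|X(1)\|^2+\delta$. This is a contradiction. ∎

*Proof of Theorem 5.3.* The singular points form a closed set. We can therefore choose a radius $\rho>\|\phi_0\|$, regular for $\Lambda^{\mathcal F}$, such that $\mathcal Z$ has no singular point of norm at most $\rho$. Let $B$ be the ball about $0$ of radius $\rho+1$.

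The $D_j$ are locally bounded, with closed graphs and convex values. By compactness, there are $\sigma,r_0\in(0,1)$ such that
$$\Big\|\sum_ju_j\bar g_j\Big\|\ge\sigma\|u\|\tag{13}$$
whenever $\|\theta\|\le\rho$, $\|r(\theta)\|\le r_0$, and each $\bar g_j$ is a convex combination of elements of $D_j$ at points within $r_0$ of $\theta$. Below, constants $C$ do not depend on $\eta$, $\lambda$ or the batches.

**Step 1: one block.** Group the epochs into blocks of $p=\lfloor\eta^{-1/2}\rfloor$, and put $\tau=p\eta\le1/p$. We take $\eta_0$ small, so that $p$ is large. Consider a block starting at $\theta$, with $\|\theta\|\le\rho$ and $m=\max(\|r(\theta)\|,\lambda)\le r_0$.

While the iterates remain in $B$ with $\|r\|\le2m$, the steps of one epoch have total length at most $C\eta m$. By induction, throughout the block, the iterates and residuals stay within $C\tau m$ of their initial values.

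Lemma E.2 thus applies with $h=\eta m$, $u=r(\theta)/m$, $b=\lambda\theta/m$ and a constant $A$. Write $\Delta$ for increments over the block. Multiply the conclusion by $m$ and add $\frac12\|\Delta\mathcal F\|^2+\frac\lambda2\|\Delta\theta\|^2\le C\tau^2m^2$. This gives
$$\Delta\mathcal L_\lambda\le-\|\Delta\theta\|^2/\tau+\delta'\tau m^2,\qquad\delta'=\delta(p)+C/p.\tag{14}$$
Averaging the updates gives
$$\Big\|\Delta\theta/\tau+\sum_jr_j(\theta)\bar g_j+\lambda\theta\Big\|\le Cm/p,\tag{15}$$
where $\bar g_j$ averages elements of $D_j$ at points within $Cm/p\le r_0$ of $\theta$.

**Step 2: the residual is $O(\lambda)$.** Fix a large constant $\Gamma\ge1$. If $\|r(\theta)\|\ge\Gamma\lambda$, then (13) and (15) give
$$\|\Delta\theta\|/\tau\ge(\sigma-\rho/\Gamma-C/p)m\ge\sigma m/2.$$
By (14),
$$\Delta\mathcal L\le(-\sigma^2/4+\delta'+C/\Gamma)\tau m^2\le-\sigma^2\tau m^2/8 .$$
So the block multiplies $\|r\|$ by at most $1-\sigma^2\tau/8$. If instead $\|r(\theta)\|<\Gamma\lambda$, the block ends with $\|r\|\le2\Gamma\lambda$. Once the bound $\|r\|\le2\Gamma\lambda$ holds at the start of a block, it therefore holds at later starts.

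Over the blocks before that point, $\sum\tau m\le8\|r(\theta_n(0))\|/\sigma^2\to0$. Up to a constant, this sum bounds both the distance travelled and the slow time elapsed.

These estimates hold up to the first slow time $b_n\le\infty$ at which $\|z_n\|=\rho$. On $[0,b_n]$, the curve $z_n$ thus has an initial layer of vanishing duration and oscillation. Afterwards it is uniformly Lipschitz, with $\|r\|\le C\lambda_n$. Any sequence of windows stopped at $b_n$ therefore has a subsequence converging to a Lipschitz curve $z$ in $\mathcal Z$.

Rename the shifted curves $z_n$. Fix an interval $[a,b]$ with $a>0$ that ends before the limiting stopping time.

**Step 3: the exact equation.** Summing (7) over one epoch gives, almost everywhere on $[a,b]$,
$$-\dot z_n=z+\sum_j\mu_{nj}g_{nj}+o(1).$$
Here the $\mu_{nj}$ are bounded and $\operatorname{dist}(g_{nj}(s),D_j(z(s)))\to0$. Since $\Pi^{\mathcal F}_z$ annihilates each $D_j(z)$, we get $\Pi_z^{\mathcal F}(\dot z_n+z)\to0$ boundedly. Weak convergence gives $\Pi_z^{\mathcal F}(\dot z+z)=0$. The no-work property yields the first equation in (8).

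Lemma C.2, with $a_n=0$, now shows that $b_n=\infty$ for large $n$. Hence $(z_n)$ is precompact.

**Step 4: the force.** Let $\bar z_n$ interpolate the starts of the blocks linearly. It also converges to $z$. Divide (14) by $\lambda_n$ and sum over the blocks in $[a,b]$. Using $m\le2\Gamma\lambda_n$ and Step 3,
$$\limsup_n\int_a^b\|\dot{\bar z}_n\|^2\le\int_a^b\|\dot z\|^2+4\Gamma^2\delta'(b-a).$$
By weak convergence, $\limsup_n\int_a^b\|\dot{\bar z}_n-\dot z\|^2\le4\Gamma^2\delta'(b-a)$. By (15), almost everywhere,
$$\limsup_n\operatorname{dist}(-\dot{\bar z}_n-z,\Lambda^{\mathcal F}(z))\le2\Gamma C/p,$$
and these distances are bounded. The triangle inequality in $L^2$ gives
$$\int_a^b\operatorname{dist}(-\dot z-z,\Lambda^{\mathcal F}(z))^2\le\omega(\eta)^2(b-a),\qquad\omega(\eta)=2\Gamma\big(\sqrt{\delta'}+C/p\big).$$
Lebesgue differentiation yields the second relation in (8). Lemma C.3 finishes the proof. ∎

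## F Proof of Theorem 6.1 (Norm Minimization on the Unit-Margin Set)

Applying (1) along rays and using homogeneity gives Euler's identity:
$$\langle g,x\rangle=Hq_j(x)\quad\text{for all }g\in D_j(x).\tag{16}$$
The cone $\Lambda^{\rm ce}(\phi)$ is convex. It is closed because (16) bounds the multipliers of any bounded sequence in it. It has the no-work property by (1), since the derivative of $q_j\circ z$ vanishes almost everywhere on $\{s:q_j(z(s))=1\}$.

**Step 1: rescaling.** Drop the index $n$ and put
$$x=\theta/\alpha,\qquad a=\alpha^H,\qquad w_j(x)=e^{-a(q_j(x)-1)},\qquad W=\textstyle\sum_jw_j .$$
By the choice of $\alpha$, the update becomes
$$x\leftarrow x+\eta\lambda\Big(\sum_{j\in I}\mu_jg_j-\frac{|I|}Nx\Big),\qquad\mu_{ic}=\frac{w_{ic}}{1+e^{-a}\sum_{c'}w_{ic'}},\qquad g_j\in D_j(x).$$
Note that $a\to\infty$ and $a\lambda\to0$. Initially $W\le N$.

Fix a regular radius $\rho>\|\phi_0\|$. Let $G$ bound the $D_j$ on the ball $B$ about $0$ of radius $\rho+1$. Take $\delta(p)$ from Lemma E.2 for $\mathcal F=q$ and $A=2G+1$. Fix $p\ge4\rho$ with $\delta(p)\le1/(8\rho^2)$, and put $\Gamma=\max(N,2p(\rho+1))$.

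**Step 2: the multipliers are bounded.** Consider a block of $p$ epochs starting at $x$, with $\|x\|\le\rho$ and $W(x)\le2\Gamma$. While the iterates stay in $B$ with $W\le4\Gamma$, the steps are $O(\lambda)$. Since $a\lambda\to0$, induction shows that each $w_j$ changes by a factor $1+o(1)$ during the block. Also $q_j\ge1-o(1)$ and $\mu_j=(1+o(1))w_j(x)$ there. These errors are uniform over such blocks.

If $W(x)\le\Gamma$, the block therefore ends with $W\le2\Gamma$.

If $W(x)>\Gamma$, Lemma E.2 applies with $h=\eta\lambda W(x)$, $u_j=-w_j(x)/W(x)$ and $b=0$. Indeed, one epoch has total length at most $(2G+1)h$, and
$$\|e_k\|\le(\rho+1)/\Gamma+o(1)\le1/p.$$
By (16),
$$\frac{\langle x,\Delta x\rangle}{ph}\ge H-o(1)-\frac\rho p\ge\frac12 .$$
So $\|\Delta x\|\ge ph/(2\rho)$, and the lemma gives $\langle u,\Delta q\rangle\le-ph/(8\rho^2)$. Since $aph\to0$,
$$\Delta W=\sum_jw_j(x)\big(e^{-a\Delta q_j}-1\big)=W(x)\Big(a\langle u,\Delta q\rangle+O\big((aph)^2\big)\Big)<0 .$$
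Hence $W\le2\Gamma$ at the start of every block, up to the first slow time $b_n$ at which $\|z_n\|=\rho$.

**Step 3: the limit.** Up to $b_n$, the curves are uniformly Lipschitz and satisfy $q_j\ge1-o(1)$. Stopped windows therefore have subsequential limits $z$ in $\mathcal Z^{\rm ce}$. At any time with $q_j(z(s))>1$, the multiplier $\mu_j$ tends to zero. Thus, before the stopping time,
$$\operatorname{dist}(-\dot z_n-z,\Lambda^{\rm ce}(z))\to0$$
boundedly and almost everywhere.

On a bounded interval, the functional $\xi\mapsto\int\operatorname{dist}(\xi(s),\Lambda^{\rm ce}(z(s)))\,ds$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. This gives (5), and the no-work property gives (6). Lemma C.2 shows that $b_n=\infty$ for large $n$, and Lemma C.3 gives part 3. ∎
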